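# A short proof of the zero-lifting theorem for the Multilinear polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Pia and Khajavirad proved that a facet of the Multilinear polytope of a section hypergraph with an inducing node set remains a facet under zero-lifting if and only if it is maximal. We give a short, self-contained proof of this theorem. The slack of an inequality is viewed as a polynomial on the binary cube, and any polynomial vanishing at its zeros is expanded in the new variables. The same expansion proves their theorem on products of facets, under its original assumptions. It also gives the dimension of the face obtained by zero-lifting from any section hypergraph, inducing or not.

*Key words:* binary polynomial optimization; Multilinear polytope; facets; lifting; pseudo-Boolean functions

## 1 Introduction

Consider the problem of maximizing a polynomial in binary variables,

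$$\max\Big\{\sum_{v\in V}c_vx_v+\sum_{e\in E}c_e\prod_{v\in e}x_v \;:\; x\in\{0,1\}^V\Big\}.$$

Here $G=(V,E)$ is a *hypergraph*: $V=V(G)$ is a finite nonempty set of nodes, and $E=E(G)$ is a set of subsets of $V$ with at least two elements each. Assigning a variable to each product gives a linear objective on the *Multilinear set*

$$\mathcal S_G=\Big\{z\in\{0,1\}^{d}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\},\qquad d=|V|+|E|.$$

The convex hull $\mathrm{MP}_G$ of this set is the *Multilinear polytope*.

When $G$ is a graph, $\mathrm{MP}_G$ is the Boolean quadric polytope, for which Padberg [6] proved zero-lifting theorems. Ursic [8] obtained facets by multiplication for hypergraphs that contain all edges up to a given size. Del Pia and Khajavirad [3] treated general hypergraphs. Their two main lifting results are the Zero-lifting Theorem and the facet multiplication theorem (Theorems 2 and 3 in [3]). Cooper and Castro [2] recently used the first to certify that cuts generated on a small hypergraph are facets for the whole instance.

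The proofs in [3] are the only ones we know at this level of generality. Both rest on a Proportionality Lemma, which is proved by lifting tight points for every set of new nodes and inducting on the size of that set. The Zero-lifting Theorem also needs a decomposition argument and a lemma that reformulates maximality. The multiplication theorem needs an auxiliary hypergraph, four applications of the Proportionality Lemma, and a separate analysis of three classes of coefficients.

In this paper we prove both theorems at full strength, from the linear independence of monomials and the dimension count for a face. The proofs need no induction, auxiliary hypergraph or reformulation of maximality, and no result of [3] is assumed.

Several ingredients have earlier sources. We keep two ideas from [3]: grouping coefficients according to the new nodes they involve, and multiplying an inequality by a monomial. Boros and Hammer [1] identified facets of the cut polytope of a complete graph with extremal nonnegative quadratic pseudo-Boolean functions. For Bell polytopes, lifting was studied by Pironio [7], and Yang and Qian [9, Section 2] work with the space of functions vanishing at the zeros of a slack and compute its dimension by a rank formula. Finally, a tensor product of extremal rays is extremal in the injective tensor product of two cones; see van Dobben de Bruyn [4, Section 4.6]. This covers the special case of the multiplication theorem in which the monomials of $G$ are exactly all products of monomials of the two factors. Our contribution is to use this point of view to shorten the proofs for sparse hypergraphs.

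Section 2 collects the linear algebra that we need. Section 3 proves the Zero-lifting Theorem and then removes its inducing assumption, at the price of replacing maximality by a rank condition. Section 4 treats facet multiplication, and Section 5 contains closing remarks.

## 2 Basic properties of the Multilinear polytope

Let $L(G)=\{\{v\}:v\in V\}$ and $M(G)=\{\emptyset\}\cup L(G)\cup E$. We identify $z_{\{v\}}$ with $z_v$. For $p\subseteq V$, let $x^p=\prod_{v\in p}x_v$, with $x^\emptyset=1$. A *polynomial* is a linear combination of these monomials, regarded as a function on $\{0,1\}^V$. A *polynomial in $V'$* is one that involves only the variables $x_v$, $v\in V'$; we also regard it as a function on $\{0,1\}^{V'}$.

The first two propositions are standard (see [5] for the first). We include their proofs for completeness.

**Proposition 1.** *The monomials $x^p$, $p\subseteq V$, are linearly independent on $\{0,1\}^V$.*

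*Proof.* Given $\sum_p c_px^p$ with some nonzero coefficient, choose an inclusionwise minimal $q$ with $c_q\ne0$. The value of the sum at the incidence vector of $q$ is $c_q$. □

We may therefore speak of the *monomials of* a polynomial, namely those with a nonzero coefficient. Let

$$\mathcal P_G=\operatorname{span}\{x^p:p\in M(G)\}.$$

The *slack* of an inequality $az\le\alpha$ is the polynomial

$$f=\alpha-\sum_{p\in L(G)\cup E}a_px^p\ \in\ \mathcal P_G .$$

The inequality is valid for $\mathrm{MP}_G$ exactly when $f\ge0$ on $\{0,1\}^V$. Define

$$\mathcal K_G(f)=\{F\in\mathcal P_G: F\text{ vanishes wherever }f\text{ does}\}.$$

**Proposition 2.** *A valid inequality with slack $f$ defines a face of $\mathrm{MP}_G$ of dimension $d-\dim\mathcal K_G(f)$. This face is a facet if and only if $f\neq0$ and $\mathcal K_G(f)$ consists of the scalar multiples of $f$. In that case $f$ has a zero.*

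*Proof.* By Proposition 1, the substitution $z_p=x^p$ is a linear bijection from the affine functions on $\mathbb R^d$ onto $\mathcal P_G$. In particular, no nonzero affine function vanishes on $\mathcal S_G$, so $\dim\mathrm{MP}_G=d$.

The face is the convex hull of the points of $\mathcal S_G$ given by the zeros of $f$. Hence $\mathcal K_G(f)$ corresponds to the affine functions that vanish on the face. If the face has dimension $k$, with $k=-1$ for the empty face, these functions form a space of dimension $d-k$.

The second claim follows because $f\in\mathcal K_G(f)$ and $\mathcal K_G(0)=\{0\}$. The last holds because $d\ge1$, so facets are nonempty. □

Now let $V'\subseteq V$ and $F\in\mathcal P_G$. Collecting the monomials of $F$ according to their variables outside $V'$, we write

$$F=\sum_{U\subseteq V\setminus V'}F_U\,x^U, \tag{1}$$

where each $F_U$ is a polynomial in $V'$. The monomials of $F_Ux^U$ are monomials of $F$, so

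$$F_U\,x^U\in\mathcal P_G\qquad\forall\, U\subseteq V\setminus V'. \tag{2}$$

**Lemma 1.** *Let $f$ be a polynomial in $V'$. If $F$ vanishes wherever $f$ does, then so does every $F_U$.*

*Proof.* Fix the variables in $V'$ at a zero of $f$. Then (1) becomes a polynomial in the remaining variables that vanishes identically. Its coefficients are the values of the $F_U$ at that zero, and they vanish by Proposition 1. □

## 3 Zero-Lifting

We use the definitions of [3]. The *section hypergraph* of $G$ on a nonempty set $V'\subseteq V$ is $G'=(V',\{e\in E:e\subseteq V'\})$. The set $V'$ is *inducing* if $e\cap V'\in E$ for all $e\in E$ with $|e\cap V'|\ge2$.

Let $az\le\alpha$ be valid for $\mathrm{MP}_{G'}$, with slack $f$. Its *zero-lifting* to $\mathrm{MP}_G$ gives coefficient zero to every new variable. The zero-lifting has the same slack $f$, and so it is valid.

The inequality $az\le\alpha$ is *maximal* for $\mathrm{MP}_G$ if no nonempty $U\subseteq V$ has all three of the following properties:

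(i) $p\cup U\in E$ for each $p\in L(G')\cup E(G')$ with $a_p\ne0$;

(ii) $U\in L(G)\cup E$ if $\alpha\ne0$;

(iii) the linearized product $\sum_pa_pz_{p\cup U}\le\alpha z_U$ is nontrivial (after collecting terms, some variable has a nonzero coefficient) and differs from $az\le\alpha$.

The linearized product has slack $x^Uf$. Thus (i) and (ii) imply $x^Uf\in\mathcal P_G$, while (iii) says that $x^Uf$ is nonconstant and differs from $f$.

**Theorem 1** (Zero-lifting Theorem; Theorem 2 in [3]). *Let $G'$ be the section hypergraph of $G$ on an inducing set $V'$, and let $az\le\alpha$ define a facet of $\mathrm{MP}_{G'}$. Its zero-lifting defines a facet of $\mathrm{MP}_G$ if and only if $az\le\alpha$ is maximal for $\mathrm{MP}_G$.*

*Proof.* Let $f$ be the slack of $az\le\alpha$. By Proposition 2, $f\ne0$.

Suppose that the zero-lifting defines a facet and that some $U$ satisfies (i)–(iii). Then $x^Uf\in\mathcal K_G(f)$, so $x^Uf=\lambda f$ for a scalar $\lambda$. By (iii), $x^Uf$ is nonzero at some point. There $x^U=1$ and $f\neq0$, so $\lambda=1$, contradicting (iii).

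Conversely, suppose that $az\le\alpha$ is maximal. Take $F\in\mathcal K_G(f)$ and expand it as in (1). If $x^p$ is a monomial of $F_U$ with $|p|\ge2$, then $p\cup U\in E$ by (2). Since $V'$ is inducing, $p=(p\cup U)\cap V'$ is an edge of $G'$. Hence $F_U\in\mathcal P_{G'}$. By Lemma 1 and Proposition 2 applied to $G'$,

$$F_U=\lambda_Uf\quad\text{for some }\lambda_U\in\mathbb R. \tag{3}$$

If $\lambda_U\ne0$ for a nonempty $U$, then $x^Uf\in\mathcal P_G$ by (2). As $U$ is disjoint from $V'$, the monomials of $x^Uf$ are exactly the $x^{p\cup U}$ with $x^p$ a monomial of $f$. This gives (i) and (ii). It also gives (iii), because $x^Uf$ involves the variables in $U$ and $f$ does not. Maximality rules this out, so $F=\lambda_\emptyset f$. By Proposition 2, the zero-lifting defines a facet. □

### 3.1 The dimension of a zero-lifted face

The proof above also measures how far a nonmaximal inequality is from defining a facet.

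**Corollary 1.** *Under the assumptions of Theorem 1, let $t$ be the number of nonempty sets $U\subseteq V\setminus V'$ satisfying (i) and (ii). Then the zero-lifting defines a face of $\mathrm{MP}_G$ of dimension $d-1-t$.*

*Proof.* Relation (3) was derived without maximality. Together with (1) and (2), it shows that $\mathcal K_G(f)$ is spanned by those polynomials $x^Uf$, $U\subseteq V\setminus V'$, that lie in $\mathcal P_G$. Counting $U=\emptyset$, there are $1+t$ of them. They are nonzero and no two share a monomial, so they are linearly independent. Now apply Proposition 2. □

The inducing assumption cannot simply be deleted from Theorem 1, as Example 1 in [3] shows. Expansion (1) gives an exact criterion that holds without it. Let $Z\subseteq\{0,1\}^{V'}$ be the set of zeros of $f$. For $U\subseteq V\setminus V'$, let

$$M_U=\{p\subseteq V':p\cup U\in M(G)\},$$

and let $A_U$ be the matrix with entries $x^p$, whose rows are indexed by $x\in Z$ and whose columns are indexed by $p\in M_U$.

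**Proposition 3.** *Let $G'$ be the section hypergraph of $G$ on any nonempty $V'\subseteq V$, and let $az\le\alpha$ be valid for $\mathrm{MP}_{G'}$. Its zero-lifting defines a face of $\mathrm{MP}_G$ of dimension*

$$d-\sum_{U\subseteq V\setminus V'}\big(|M_U|-\operatorname{rank}A_U\big).$$

*If $az\le\alpha$ defines a facet of $\mathrm{MP}_{G'}$, then its zero-lifting defines a facet of $\mathrm{MP}_G$ if and only if $A_U$ has linearly independent columns for every nonempty $U$ of the form $e\setminus V'$ with $e\in E$.*

*Proof.* In (1), the coefficient vectors of the $F_U$ range independently over the spaces $\mathbb R^{M_U}$. By Lemma 1 and its immediate converse, $F\in\mathcal K_G(f)$ exactly when each of these vectors lies in the kernel of the corresponding $A_U$. The formula now follows from Proposition 2.

Suppose that $az\le\alpha$ defines a facet of $\mathrm{MP}_{G'}$. Since $M_\emptyset=M(G')$, the term $U=\emptyset$ of the sum equals $\dim\mathcal K_{G'}(f)=1$. So the zero-lifting defines a facet exactly when all other terms vanish. If $U$ is nonempty and not of the form $e\setminus V'$, then $M_U\subseteq\{\emptyset\}$, and its term vanishes because $Z\ne\emptyset$. □

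**Example 1.** We apply this test to Examples 1 and 3 of [3]. In both, $V'$ is not inducing and the given inequality defines a facet of $\mathrm{MP}_{G'}$. We abbreviate $\{1,2,3\}$ to $123$, and similarly for other sets.

First let $V=\{1,\dots,4\}$, $E=\{123,124,134\}$ and $V'=\{1,2,3\}$, and consider $z_{123}\le z_1$. Then $M_{\{4\}}=\{\emptyset,12,13\}$. The monomials $x_1x_2$ and $x_1x_3$ agree on $Z$, so the zero-lifting does not define a facet.

Next let $V=\{1,\dots,5\}$, $E=\{123,124,125\}$ and $V'=\{1,\dots,4\}$, and consider $z_3-z_{123}+z_{124}\le1$. Then $M_{\{5\}}=\{\emptyset,12\}$. The points $(0,0,1,0)$ and $(1,1,1,1)$ of $Z$ give the rows $(1,0)$ and $(1,1)$ of $A_{\{5\}}$, so the zero-lifting defines a facet. ⋄

## 4 Lifting via facet multiplication

We now turn to the second lifting theorem. The hypergraphs $G_1$ and $G_2$ below need not be contained in $G$, and $G$ may have edges inside $V_i$ that are absent from $G_i$.

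**Theorem 2** (Theorem 3 in [3]). *Let $V_1,V_2$ partition the nodes of $G$ into nonempty sets. For $i=1,2$, let $G_i=(V_i,E_i)$, where*

$$E_i=\{e\cap V_i: e\in E,\ |e\cap V_i|\ge2,\ e\not\subseteq V_i\}.$$

*Let $az+\alpha\ge0$ and $bz+\beta\ge0$ define facets of $\mathrm{MP}_{G_1}$ and $\mathrm{MP}_{G_2}$, respectively, and set $a_\emptyset=\alpha$, $b_\emptyset=\beta$ and $z_\emptyset=1$. Assume that $p\cup q\in M(G)$ for all $p\in M(G_1)$ and $q\in M(G_2)$ with $a_pb_q\ne0$. Then*

$$\sum_{p\in M(G_1)}\ \sum_{q\in M(G_2)}a_pb_q\,z_{p\cup q}\ge0 \tag{4}$$

*defines a facet of $\mathrm{MP}_G$.*

*Proof.* Let $f=\sum_pa_px^p$ and $g=\sum_qb_qx^q$ be the two slacks. The slack of (4) is $fg$. It lies in $\mathcal P_G$ and is nonnegative. It is nonzero because $f$ and $g$ are nonzero and involve disjoint sets of variables.

Take $F\in\mathcal K_G(fg)$ and expand it as in (1) with $V'=V_1$. By Lemma 1, every $F_U$ vanishes wherever $f$ does. For $U\ne\emptyset$, relation (2) and the definition of $E_1$ give $F_U\in\mathcal P_{G_1}$, so $F_U$ is a scalar multiple of $f$ by Proposition 2.

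Now fix the variables in $V_2$ at a zero of $g$, which exists by Proposition 2. Then $F$ vanishes identically, and (1) expresses $F_\emptyset$ as a linear combination of the other $F_U$. Thus $F_\emptyset$ is a scalar multiple of $f$ as well.

It follows that $F=fh$ for a polynomial $h$ in $V_2$. By symmetry, $F=h'g$ for a polynomial $h'$ in $V_1$. Fixing the variables in $V_1$ at a point where $f\ne0$, the identity $fh=h'g$ gives $h=\lambda g$ for a scalar $\lambda$. Hence $F=\lambda fg$, and Proposition 2 completes the proof. □

## 5 Concluding remarks

Both lifting theorems follow from one observation: if a polynomial vanishes at the zeros of a slack, then so do its coefficients with respect to the new variables. The structural assumptions on the hypergraph place these coefficients in the space of the smaller hypergraph, where the facet property makes them multiples of the slack. In the absence of the inducing assumption, the same expansion leads to the rank test of Proposition 3. The other results of [3], including those on lifting via node addition, are not treated here.
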